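# Exact Near-Linear Reformulation of Top-Heavy Ranking SVMs

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Ranking criteria that emphasize the top of the list depend on the loss of each instance separately. For $p$ positive and $n$ negative instances, their direct formulations have $pn$ constraints. We construct one linear system of size $O((p+n)\log n)$ that represents exactly every symmetric, convex, nondecreasing function of the hinge losses of the negative instances. This covers the P-norm push, all convex ordered weighted losses, and the soft margin Ranking SVM. The same construction gives exact formulations of near-linear size for the structural SVMs for partial AUC and NDCG. We prove that the size of our system is optimal up to a constant factor, and that without symmetry $\Omega(pn)$ inequalities can be necessary.

***key words:*** *bipartite ranking, P-norm push, partial AUC, NDCG, extended formulations*

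## 1. Introduction

In retrieval, recommendation and screening, users inspect only the head of a ranked list. The AUC treats all misordered pairs alike, and so several convex criteria have been designed to penalize mistakes near the top more heavily. They include the P-norm push [15], ordered weighted pairwise losses [19], and the structural SVMs for partial AUC [14] and NDCG [10]. Written as mathematical programs, they have quadratic size. The first three use a constraint for each pair of a positive and a negative instance. The last uses one for each pair of an instance and a position.

Suehiro, Hatano and Takimoto [18] studied how to avoid this blowup for the 1-norm Ranking SVM. By restricting the dual variables to a product form, they obtained a linear program (LP) over the $m=p+n$ original instances. It is exact for the hard margin. For the soft margin with parameter $\nu$, it guarantees an empirical AUC of $(1-\sqrt\nu)^2$ in place of $1-\nu$. They left the top-heavy criteria of [14], [15] as future work.

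In this paper, we show that all the criteria above can be reformulated in near-linear size with no approximation. Our main result is a single linear system that serves every symmetric, convex, nondecreasing function of the losses $L_1,\dots,L_n$ of the negative instances. The criterion appears only in the objective. Table 1 lists the results.

**Table 1** Size of the linear constraints, excluding the equations that compute the scores.

| Criterion | Direct | This paper |
|---|---|---|
| Any symmetric criterion | $O(pn)$ | $O(m\log n)$, optimal |
| Structural SVM for partial AUC, any interval | $O(pn)$ | $O(m\log m)$ |
| Structural SVM for NDCG, $R$ grades | $O(m^2)$ | $O(Rm\log m)$, optimal for fixed $R$ |
| Worst of $g$ groups of negatives | $O(pn)$ | at least $pg-1$ |

The last row explains the difficulty. A small LP cannot provide the loss of each named negative instance. We show that it can provide the same losses listed by rank. Sorting is only part of the solution, because $pn$ irredundant constraints remain after both classes have been sorted. We regard the sorted scores as a measure on the ROC curve and fold the ROC plane along its diagonal at $O(\log m)$ scales. Each scale keeps $O(m)$ numbers, and each of the $pn$ constraints follows from a telescoping sum over the scales.

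There are two lines of related work in ranking. The first evaluates a loss and a subgradient quickly by sorting, for use in an iterative method [3], [7], [13], [14]. This does not give a compact program that can be passed to a general solver and combined with side constraints or integer variables. Indeed, the criteria in our quadratic lower bounds can also be evaluated in $O(m\log m)$ time. Recent mixed-integer models for ranking still use a term for each pair [16]. The second line exploits special cases in which the pairs decouple: the hard margin [18], the exponential loss [4], and the loss of the single highest negative [11]. We know of no earlier exact subquadratic formulation for the hinge P-norm push with $1<P<\infty$, for general ordered weights, for the surrogate of [14] on a general interval, or for that of [10].

We borrow several ideas. Relaxed sorting networks are due to Goemans [5]. They were generalized by Kaibel and Pashkovich [8] and used in learning by Lim and Wright [12]. Shitov [17] and Kwan, Sauermann and Zhao [9] let distant parts of a low-dimensional polytope share auxiliary variables. Our construction shares variables in a similar spirit, at all scales at once. Its tiles and moments resemble those of the fast multipole method [6]. The lower bounds start from Yannakakis's factorization argument [20].

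Section 2 fixes notation and states the known tools, and Sect. 3 defines the learning problems. Section 4 contains the central construction. We apply it to symmetric criteria in Sect. 5 and to structural SVMs in Sect. 6. Section 7 proves lower bounds, and Sect. 8 concludes.

## 2. Preliminaries

The sample consists of positive instances $\boldsymbol x_1^+,\dots,\boldsymbol x_p^+$ and negative instances $\boldsymbol x_1^-,\dots,\boldsymbol x_n^-$ in $\mathbb R^N$, and $m=p+n$. We write $[u,v]$ for the integers from $u$ to $v$, $I(\cdot)$ for the indicator function, and $z_+=\max(z,0)$. The $j$-th largest coordinate of a vector $\boldsymbol z$ is $z_{[j]}$. Vector inequalities are coordinatewise. In asymptotic bounds, $\log z$ means $\log_2(z+1)$.

For scores $\boldsymbol a\in\mathbb R^p$ of the positives and $\boldsymbol b\in\mathbb R^n$ of the negatives, the loss of the $j$-th negative is
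$$L_j(\boldsymbol a,\boldsymbol b)=\sum_{i=1}^p(b_j-a_i)_+ .$$
We put $\boldsymbol L=(L_1,\dots,L_n)$. A margin can be absorbed into $\boldsymbol b$. We always have
$$L_j(\boldsymbol a,\boldsymbol b)\ \ge\ \max_{i\in[0,p]}\ \sum_{h=1}^{i}(b_j-a_h),\tag{1}$$
with equality if $a_1\le\dots\le a_p$.

A *formulation* of a polyhedron is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto the polyhedron. A formulation of a function $F$ is a formulation of its epigraph $\{(\boldsymbol z,\tau):\tau\ge F(\boldsymbol z)\}$. The *size* is the total number of variables, constraints and nonzero coefficients. Our upper bounds are on the size, and our lower bounds hold already for the number of inequalities.

We use the following known result.

**Theorem 1** ([5], using [1]). *There is a linear system $\mathrm{Sort}(\boldsymbol z,\boldsymbol z')$ for $\boldsymbol z,\boldsymbol z'\in\mathbb R^n$, with auxiliary variables and of size $O(n\log n)$, with the following properties.*

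1. *It is feasible when $\boldsymbol z'=(z_{[1]},\dots,z_{[n]})$.*
2. *If it is feasible, then $\boldsymbol z'$ is nonincreasing and $\boldsymbol z$ is a convex combination of coordinate permutations of $\boldsymbol z'$.*

The system replaces each comparator $(u,v)\mapsto(u',v')$ of a sorting network by $u'+v'=u+v$, $u'\ge u$, $u'\ge v$, and requires the output to be nonincreasing. Property 2 gives $F(\boldsymbol z)\le F(\boldsymbol z')$ for every convex, permutation-invariant $F$. The network of [1] has a large constant. Batcher's network [2] gives size $O(n\log^2n)$ with a small one.

For lower bounds we use two standard facts.

**Lemma 2** (cf. [5], [20]). *Let a nonempty polyhedron $K$ have a formulation with $f$ inequalities.*

1. *$K$ has at most $2^f$ nonempty faces.*
2. *For each $e$ in a finite set, let $\boldsymbol z_e\in K$ and let $A_e$ be an affine function that is nonnegative on $K$. The indices can be colored with $f+1$ colors so that any two of the same color satisfy*
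$$A_e(\boldsymbol z_{e'})\,A_{e'}(\boldsymbol z_e)\ \ge\ \frac{A_e(\boldsymbol z_e)\,A_{e'}(\boldsymbol z_{e'})}{(f+1)^2}.\tag{2}$$

*Proof.* The preimages of distinct faces of $K$ are distinct faces of the solution set. Each of these is determined by its tight inequalities. This proves the first claim.

For the second, lift each $\boldsymbol z_e$ to a solution. Let $s_{1e},\dots,s_{fe}\ge0$ be its slacks and put $s_{0e}=1$. By Farkas' lemma, $A_e(\boldsymbol z_{e'})=\sum_{h=0}^f\mu_{eh}s_{he'}$ for some $\mu_{eh}\ge0$. Color $e$ by an index $h$ that maximizes $\mu_{eh}s_{he}$. If $e$ and $e'$ both have color $h$, then the left side of (2) is at least $(\mu_{eh}s_{he})(\mu_{e'h}s_{he'})$, which is at least the right side. □

## 3. Top-Heavy Ranking SVMs

A *symmetric criterion* is a function $\Phi:\mathbb R_{\ge0}^n\to\mathbb R$ that is convex, nondecreasing in each coordinate, and invariant under permutations of the coordinates. Let $\mathcal P_N$ be the probability simplex in $\mathbb R^N$.

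**OP 1: 1-norm Ranking SVM with criterion $\Phi$**
$$\begin{aligned}
\max_{\rho,\boldsymbol w,\boldsymbol\xi}\quad&\rho-\Phi\Big(\sum_i\xi_{i1},\dots,\sum_i\xi_{in}\Big)\\
\text{sub. to}\quad&\boldsymbol w\cdot(\boldsymbol x_i^+-\boldsymbol x_j^-)/2\ge\rho-\xi_{ij},\quad i\in[1,p],\ j\in[1,n],\\
&\boldsymbol\xi\ge\boldsymbol 0,\quad \boldsymbol w\in\mathcal P_N.
\end{aligned}$$

The choice $\Phi(\boldsymbol t)=\sum_jt_j/(\nu pn)$ gives the soft margin 1-norm Ranking SVM of [18]. A positive multiple of $\|\boldsymbol t\|_P$ gives the P-norm push [15] with hinge loss. The choice $\Phi(\boldsymbol t)=\sum_jv_jt_{[j]}$, with real weights $v_1\ge\dots\ge v_n\ge0$, gives the ordered weighted loss [19].

The two structural SVMs minimize a regularizer plus one of the following losses of the scores.

**Partial AUC.** Let $0\le n_1<n_2\le n$ be integers. For false positive rates between $n_1/n$ and $n_2/n$, the surrogate of [14] is, up to normalization,
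$$F_{\rm pAUC}(\boldsymbol a,\boldsymbol b)=\sum_{i=1}^p\ \max_{k\in[0,n_2]}\Big\{(k-n_1)_++\sum_{j=1}^k(b_{[j]}-a_i)\Big\}.$$

**NDCG and related measures.** Here each instance $e\in[1,m]$ has a score $s_e$ and one of $R$ relevance grades $y_e$. Let $c_1\ge\dots\ge c_m$ be arbitrary real position weights. Let $\Delta(y,k)$ be an arbitrary cost of placing grade $y$ at position $k$. Up to a linear function of $\boldsymbol s$, the surrogate of [10] has the form
$$F_{\rm list}(\boldsymbol s)=\max_\pi\sum_{e=1}^m\big(\Delta(y_e,\pi(e))+c_{\pi(e)}s_e\big),$$
where $\pi$ ranges over all permutations. Suitable tables $\Delta$ give NDCG, truncated NDCG, and precision at a fixed cutoff.

## 4. Reformulation for Sorted Scores

In this section we treat the polyhedron
$$K_{p,n}=\{(\boldsymbol a,\boldsymbol b,\boldsymbol t):\ a_1\le\dots\le a_p,\ \ b_1\ge\dots\ge b_n,\ \ \boldsymbol t\ge\boldsymbol L(\boldsymbol a,\boldsymbol b)\}.$$
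Each class is sorted, but the two classes may interleave in any way.

**Theorem 3.** *$K_{p,n}$ has an explicit formulation of size $O(m\log\min(p,n))$. It has at most $48m(\log_2\min(p,n)+4)+n$ inequalities.*

The construction uses no sorting network.

### 4.1 Scores as a Measure on the ROC Curve

Let $G=[0,p]\times[0,n]$. Given sorted scores, choose $\theta$ below all of them and $\theta'$ above all of them. A threshold $\xi$ between $\theta$ and $\theta'$ determines the point of $G$ with coordinates
$$k(\xi)=|\{i:a_i\le\xi\}|,\qquad l(\xi)=|\{j:b_j>\xi\}|.$$
These are its numbers of false negatives and false positives. Let $\mu(k,l)$ be the length of the set of thresholds that give the point $(k,l)$, and write $\mu[\varphi]=\sum_{k,l}\mu(k,l)\varphi(k,l)$.

We have $k(\xi)<i$ exactly when $\xi<a_i$, and $l(\xi)\ge j$ exactly when $\xi<b_j$. Also, $L_j=\int_\theta^{b_j}k(\xi)\,d\xi$. Hence
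$$a_i=\theta+\mu[I(k<i)],\qquad b_j=\theta+\mu[I(l\ge j)],\qquad L_j=\mu[k\,I(l\ge j)].\tag{3}$$
All three quantities are linear in $(\theta,\mu)$. We now replace the $(p+1)(n+1)$ entries of $\mu$ by a smaller set of moments.

### 4.2 Tiles and Summaries

For a power of two $r$, the *$r$-tile* with index $(U,V)\in\mathbb Z^2$ is
$$\{(Ur+\kappa,\ Vr+\lambda):\ \kappa,\lambda\in[0,r-1]\}.$$
Fixing $\kappa$ gives a *column* of the tile, and fixing $\lambda$ gives a *row*.

A *summary* of an $r$-tile is a vector $\sigma=(X_u,Y_u,Z_u)_{u\in[0,r-1]}$ that satisfies
$$X_u\ge0,\qquad 0\le Z_u\le(r-1)Y_u,\qquad \sum_uX_u=\sum_uY_u,\qquad\sum_uuX_u=\sum_uZ_u.\tag{4}$$
Every nonnegative measure on the tile has a summary: $X_u$ is the mass of column $u$, $Y_u$ is the mass of row $u$, and $Z_u$ is the integral of $\kappa$ over row $u$. We do not require a summary to come from a measure.

A function on a tile is *admissible* if it has the form $\varphi=\varphi_1(\kappa)+\varphi_2(\lambda)+\kappa\varphi_3(\lambda)$. For such a function, put
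$$\langle\sigma,\varphi\rangle=\sum_u\big(\varphi_1(u)X_u+\varphi_2(u)Y_u+\varphi_3(u)Z_u\big).$$
If $\sigma$ comes from a measure, this is the integral of $\varphi$.

A function on a tile is *certified* if it is the sum of a nonnegative function of $\kappa$ alone and a nonnegative function that is affine in $\kappa$ on each row. Certified functions are admissible.

**Lemma 4.** *The value $\langle\sigma,\varphi\rangle$ does not depend on the representation of $\varphi$. It is nonnegative if $\varphi$ is certified.*

*Proof.* If $r=1$, then $X_0=Y_0\ge0$ and $Z_0=0$, and both claims follow.

Let $r\ge2$. In a representation of the zero function, comparing rows shows that $\varphi_2$ and $\varphi_3$ are constant. Then $\varphi_1(\kappa)=-\varphi_2-\kappa\varphi_3$, and the two equations in (4) give the value zero. This proves the first claim.

A certified function has a representation with $\varphi_1\ge0$ and $\varphi_2(u)+\kappa\varphi_3(u)\ge0$ for all real $0\le\kappa\le r-1$. By (4), $Y_u\ge0$ and $Z_u=\kappa Y_u$ for one such $\kappa$. So every summand of $\langle\sigma,\varphi\rangle$ is nonnegative. □

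Suppose that the four quarters of a $2r$-tile have summaries $\sigma^{\epsilon\delta}$. Here $\epsilon\in\{0,1\}$ selects the half in the first coordinate, and $\delta\in\{0,1\}$ selects the half in the second. Their *assembly* is defined, for $u\in[0,r-1]$, by
$$X_{\epsilon r+u}=\sum_\delta X_u^{\epsilon\delta},\qquad Y_{\delta r+u}=\sum_\epsilon Y_u^{\epsilon\delta},\qquad Z_{\delta r+u}=\sum_\epsilon\big(Z_u^{\epsilon\delta}+\epsilon rY_u^{\epsilon\delta}\big).$$
An admissible function on the $2r$-tile is admissible on each quarter. By direct substitution, its value under the assembly is the sum of its values under the four summaries.

### 4.3 The Linear System

Two $r$-tiles belong to the same *class* if they differ by an integer multiple of $(16r,16r)$. Let $W$ be the power of two with $\min(p,n)<W\le2\min(p,n)$. Let $\mathcal T$ be the set of $W$-tiles that meet $G$. These tiles form one horizontal or vertical strip, so they lie in distinct classes.

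The system has three parts.

**(S1)** For $r=1,2,4,\dots,W$, each class of $r$-tiles that meets $G$ has one summary, whose entries are variables subject to (4). All other classes have the zero summary. We write $\sigma_T$ for the summary of the class of $T$.

**(S2)** For each $r<W$ and each $2r$-tile $T$, taken modulo $(16r,16r)$,
$$\sigma_T+\sigma_{T+(16r,16r)}=\text{the assembly of the summaries of the quarters of }T.$$
Only finitely many of these equations are nontrivial.

**(S3)** Put $E[\varphi]=\sum_{T\in\mathcal T}\langle\sigma_T,\varphi\rangle$. With auxiliary variables $\theta$ and $\hat t_j$, we require, for $i\in[1,p]$ and $j\in[1,n]$,
$$a_i=\theta+E[I(k<i)],\qquad b_j=\theta+E[I(l\ge j)],\qquad t_j\ge\hat t_j=E[k\,I(l\ge j)].$$

Suppose that $\varphi:\mathbb Z^2\to\mathbb R$ has period $(16r,16r)$ and is admissible on every $r$-tile. Define $E_r[\varphi]=\sum_T\langle\sigma_T,\varphi\rangle$, where the sum takes one $r$-tile from each class.

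In (S2), the left sides list each class of $2r$-tiles once, and the right sides list each class of $r$-tiles once. Therefore
$$E_{2r}[\varphi]=E_r[\varphi]\tag{5}$$
whenever $\varphi$ has period $(16r,16r)$ and is admissible on every $2r$-tile.

### 4.4 Folding a Constraint

Fix $(i,j)\in G$ with $j\ge1$. Let $\operatorname{sg}(s')=1$ for $s'\ge0$ and $\operatorname{sg}(s')=-1$ otherwise. For an integer $c$, define
$$\psi^c(k,l)=\frac{|s|}{2}+\frac{s\operatorname{sg}(s')}{2},\qquad\text{where } s=k-i-c,\quad s'=l-j-c.$$
This function is nonnegative, and it is admissible on every tile. For $k\ge0$,
$$\psi^0(k,l)=(k-i)\,I(l\ge j)+\sum_{h=1}^iI(k<h).$$
So (S3) gives
$$\hat t_j-\sum_{h=1}^i(b_j-a_h)=E[\psi^0].\tag{6}$$

We must show that $E[\psi^0]\ge0$. Lemma 4 does not suffice, because $\psi^0$ need not be certified on the tile that contains $(i,j)$. We pass the uncertified part down through the scales.

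The *offset* of the $r$-tile with index $(U,V)$ is
$$(D,D')=(U-\lfloor i/r\rfloor,\ V-\lfloor j/r\rfloor).$$
We define a function $\Psi_r$ on $\mathbb Z^2$ tile by tile.

- The tile is *outer* if $|D-D'|\ge3$. There $\Psi_r=0$.
- It is *near* if $|D-D'|\le2$ and $|D-8q|\le2$ for an integer $q$, which is then unique. There $\Psi_r=\psi^{8qr}$.
- It is *far* if $|D-D'|\le2$ and $D\bmod8\in\{3,4,5\}$. There $\Psi_r=2r$.

The function $\Psi_r$ is nonnegative, has period $(8r,8r)$, and is admissible on every $r$-tile.

**Lemma 5.** *$\Psi_{2r}-\Psi_r$ is certified on every $r$-tile.*

*Proof.* Let $T$ be an $r$-tile with offset $(D,D')$, and let $h$ be an integer. On $T$, the arguments $s,s'$ of $\psi^{hr}$ satisfy
$$|s-(D-h)r|<r,\qquad|s'-(D'-h)r|<r.$$
This gives three facts.

(a) *If $(D,D')\ne(h,h)$, then $\psi^{hr}$ is certified on $T$.* If $D'\ne h$, the sign of $s'$ is constant, so $\psi^{hr}$ depends on $k$ alone. If $D\ne h$, the sign of $s$ is constant, so $\psi^{hr}$ is affine on each row.

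(b) *If $|D-h|\ge3$ and $|D-D'|\le2$, then $\psi^{hr}-2r$ is certified on $T$.* Here $s$ and $s'$ are nonzero and have the same sign, so $\psi^{hr}=|s|>2r$.

(c) *If $|D-h|\le2$, then $4r-\psi^{hr}$ is certified on $T$.* Here $|s|<3r$, and
$$4r-\psi^{hr}=\Big(2r-\frac{|s|}2\Big)+\Big(2r-\frac{s\operatorname{sg}(s')}2\Big).$$

Now let $\bar T$ be the $2r$-tile containing $T$, and let $(\bar D,\bar D')$ be its offset. Then $|2\bar D-D|\le1$ and $|2\bar D'-D'|\le1$. In particular, if $T$ is not outer, then neither is $\bar T$. There are four cases.

*Case 1: $T$ is outer.* The difference $\Psi_{2r}-\Psi_r$ equals $0$, $4r$, or $\psi^{16\bar qr}$ for an integer $\bar q$. The last is certified by (a), since $D\ne D'$.

*Case 2: $T$ is far.* If $\bar T$ is far, the difference is $2r$. If $\bar T$ is near, the difference is $\psi^{16\bar qr}-2r$ for an integer $\bar q$. This is certified by (b), since $|D-16\bar q|\ge3$.

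*Case 3: $T$ is near and $q$ is even.* From $|2\bar D-8q|\le3$ we get $|\bar D-4q|\le1$. So $\bar T$ is near with $\bar q=q/2$. Both functions equal $\psi^{8qr}$ on $T$, and the difference is zero.

*Case 4: $T$ is near and $q$ is odd.* Again $|\bar D-4q|\le1$, and now $\bar D\bmod8\in\{3,4,5\}$. So $\bar T$ is far. The difference is $4r-\psi^{8qr}$, which is certified by (c). □

### 4.5 Proof of Theorem 3

*Every point of $K_{p,n}$ extends to a solution.* Take $\theta$ and $\mu$ from Sect. 4.1, with $\mu=0$ outside $G$. For each class, superimpose the restrictions of $\mu$ to its tiles and take the summary of the resulting measure. Then (S1) holds. Both sides of (S2) are the summary of the superposition over the tiles $T+q(16r,16r)$, $q\in\mathbb Z$. Since the tiles of $\mathcal T$ lie in distinct classes, $E[\varphi]=\mu[\varphi]$. So (S3) follows from (3).

*Every solution projects into $K_{p,n}$.* By Lemma 4,
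$$a_{i+1}-a_i=E[I(k=i)]\ge0,\qquad b_j-b_{j+1}=E[I(l=j)]\ge0,$$
so the scores are sorted.

Fix $(i,j)$ as in Sect. 4.4. Since $p<W$ or $n<W$, every tile of $\mathcal T$ has $D=0$ or $D'=0$. If such a tile is not outer, then it is near with $q=0$, and $\Psi_W=\psi^0$ on it. If it is outer, then $\Psi_W=0$ on it and $\psi^0$ is certified by fact (a). Hence $E[\psi^0]\ge E_W[\Psi_W]$.

For $r<W$, the function $\Psi_{2r}$ has period $(16r,16r)$. By (5) and Lemmas 4 and 5,
$$E_{2r}[\Psi_{2r}]=E_r[\Psi_{2r}]\ge E_r[\Psi_r].$$
Finally, $\Psi_1$ is certified on every $1$-tile, because it is nonnegative. Thus
$$E[\psi^0]\ge E_W[\Psi_W]\ge E_{W/2}[\Psi_{W/2}]\ge\dots\ge E_1[\Psi_1]\ge0.$$
This holds for every $i\in[0,p]$. So (6) and the equality case of (1) give $t_j\ge L_j(\boldsymbol a,\boldsymbol b)$.

*Size.* A class of $r$-tiles is determined by $U-V$ and $U\bmod16$. So at most $16(m/r+1)$ classes meet $G$, and each has $3r$ variables and $3r$ inequalities. There are at most $\log_2\min(p,n)+2$ scales, and the sum of $r$ over the scales is less than $2W\le2m$. Together with the $n$ inequalities of (S3), this gives the stated count.

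Each variable occurs in $O(1)$ constraints of (S1) and (S2). In (S3), replace the equations by the differences of consecutive ones, keeping those for $a_1$, $b_n$ and $\hat t_n$. Each difference involves a single column or row, so each variable occurs $O(1)$ times there too. □

## 5. Reformulation of All Symmetric Criteria

We first remove the order on the positives. Let
$$K^*_{p,n}=\{(\boldsymbol a,\boldsymbol b,\boldsymbol t):\ b_1\ge\dots\ge b_n,\ \ \boldsymbol t\ge\boldsymbol L(\boldsymbol a,\boldsymbol b)\}.$$

**Lemma 6.** *$K^*_{p,n}$ has a formulation of size $O(m\log\min(p,n))$.*

*Proof.* Suppose that $p\le n$. Impose $\mathrm{Sort}(-\boldsymbol a,-\boldsymbol a')$ and $(\boldsymbol a',\boldsymbol b,\boldsymbol t)\in K_{p,n}$. Each $L_j$ is convex and permutation-invariant in $\boldsymbol a$. So every solution satisfies $\boldsymbol L(\boldsymbol a,\boldsymbol b)\le\boldsymbol L(\boldsymbol a',\boldsymbol b)\le\boldsymbol t$. Conversely, a point of $K^*_{p,n}$ extends to a solution by sorting $\boldsymbol a$. The size is $O(m\log p)$.

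If $p>n$, split the positives into $\lceil p/n\rceil$ batches of at most $n$ instances. Apply the first case to each batch, and let $\boldsymbol t$ be the sum of the resulting vectors. The size is $O(p\log n)$. □

We can now prove the main result.

**Theorem 7.** *There is a polyhedron $Q_{p,n}$, depending only on $p$ and $n$, that has a formulation of size $O(m\log n)$ and the following property. For all $\boldsymbol a\in\mathbb R^p$, all $\boldsymbol b\in\mathbb R^n$ and every symmetric criterion $\Phi$,*
$$\Phi(\boldsymbol L(\boldsymbol a,\boldsymbol b))=\min\{\Phi(\boldsymbol t):(\boldsymbol a,\boldsymbol b,\boldsymbol t)\in Q_{p,n}\}.$$
*Every feasible $\boldsymbol t$ is nonincreasing and nonnegative. The vector $\boldsymbol t=(L_{[1]},\dots,L_{[n]})$ attains the minimum for all $\Phi$ simultaneously.*

*Proof.* Define $Q_{p,n}$ by
$$\mathrm{Sort}(\boldsymbol b,\boldsymbol b'),\qquad(\boldsymbol a,\boldsymbol b',\boldsymbol t)\in K^*_{p,n},\qquad t_1\ge\dots\ge t_n.$$
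The size follows from Theorem 1 and Lemma 6. For fixed $\boldsymbol a$, every $L_j$ is the same nonnegative, nondecreasing, convex function of $b_j$. Taking $\boldsymbol b'$ to be the sorted $\boldsymbol b$ therefore shows that $(L_{[1]},\dots,L_{[n]})$ is feasible.

In any solution, $\boldsymbol b=\sum_\Pi\eta_\Pi\,\Pi\boldsymbol b'$ is a convex combination over permutation matrices $\Pi$. Hence
$$\boldsymbol L(\boldsymbol a,\boldsymbol b)\le\sum_\Pi\eta_\Pi\,\Pi\boldsymbol L(\boldsymbol a,\boldsymbol b')\le\sum_\Pi\eta_\Pi\,\Pi\boldsymbol t.$$
Monotonicity, convexity and symmetry of $\Phi$ give $\Phi(\boldsymbol L(\boldsymbol a,\boldsymbol b))\le\Phi(\boldsymbol t)$. □

This yields the following problem.

**OP 2: Reformulated 1-norm Ranking SVM with criterion $\Phi$**
$$\begin{aligned}
\max_{\rho,\boldsymbol w,\boldsymbol a,\boldsymbol b,\boldsymbol t}\quad&\rho-\Phi(\boldsymbol t)\\
\text{sub. to}\quad&a_i=\boldsymbol w\cdot\boldsymbol x_i^+/2,\quad i\in[1,p],\\
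&b_j=\rho+\boldsymbol w\cdot\boldsymbol x_j^-/2,\quad j\in[1,n],\\
&(\boldsymbol a,\boldsymbol b,\boldsymbol t)\in Q_{p,n},\quad\boldsymbol w\in\mathcal P_N.
\end{aligned}$$

**Corollary 8.** *For every symmetric criterion, OP 1 and OP 2 have the same optimal value and the same optimal pairs $(\rho,\boldsymbol w)$. The constraints of OP 2 have size $O(mN+m\log n)$.*

*Proof.* For fixed $(\rho,\boldsymbol w)$, the best objective value in either problem is $\rho-\Phi(\boldsymbol L(\boldsymbol a,\boldsymbol b))$. □

For ordered weights, $\Phi(\boldsymbol t)=\boldsymbol v\cdot\boldsymbol t$ on $Q_{p,n}$, so OP 2 is an LP. For the P-norm push, its only nonlinear part is one norm of $n$ variables. Since one vector $\boldsymbol t$ is optimal for all criteria, any number of them can share a copy of $Q_{p,n}$. For example, bounds on the prefix sums of $\boldsymbol t$ constrain the hinge losses for partial AUC at all false positive rates at once.

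Theorem 7 concerns only the scores, so it applies equally to 2-norm regularization, kernels and integer weights. It also extends to any loss $\sum_{h=1}^H\eta_h(b_j-a_i-\rho_h)_+$ with $\eta_h\ge0$, at $H$ times the size. For this, impose $(\boldsymbol a+\rho_h\boldsymbol 1,\boldsymbol b',\boldsymbol t^h)\in K^*_{p,n}$ for each $h$ and put $\boldsymbol t=\sum_h\eta_h\boldsymbol t^h$. The proof is unchanged.

## 6. Reformulation of the Structural SVMs

We begin with partial AUC, for which we exchange the roles of the two classes.

**Theorem 9.** *For all $n_1<n_2$, the function $F_{\rm pAUC}$ has a formulation of size $O(m\log m)$.*

*Proof.* The sum of the $k$ largest coordinates is convex. So $F_{\rm pAUC}$ is convex, and it is invariant under permutations within each class. Since $(k-n_1)_+=\max(0,k-n_1)$, its $i$-th term equals
$$\max\Big\{\sum_{j=1}^{n_2}(b_{[j]}-a_i)_+,\ \ \sum_{j=1}^{n_2}(1+b_{[j]}-a_i)_+-n_1\Big\}.$$
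Impose $\mathrm{Sort}(-\boldsymbol a,-\boldsymbol a')$ and $\mathrm{Sort}(\boldsymbol b,\boldsymbol b')$. With $\boldsymbol\beta=-(b'_1,\dots,b'_{n_2})$, add
$$(\boldsymbol\beta,-\boldsymbol a',\boldsymbol t)\in K^*_{n_2,p},\qquad(\boldsymbol\beta-\boldsymbol 1,-\boldsymbol a',\boldsymbol t+n_1\boldsymbol 1)\in K^*_{n_2,p},\qquad\tau\ge\sum_it_i.$$
For given $\boldsymbol a'$ and $\boldsymbol b'$, the least feasible $\tau$ is $F_{\rm pAUC}(\boldsymbol a',\boldsymbol b')$. By Theorem 1, this is at least $F_{\rm pAUC}(\boldsymbol a,\boldsymbol b)$, with equality for the sorted rearrangements. □

The loss $F_{\rm list}$ contains no pairwise hinge terms. They appear when we parametrize the dual of the assignment problem by its breakpoints.

**Theorem 10.** *For all position weights $\boldsymbol c$ and all tables $\Delta$ with $R$ grades, $F_{\rm list}$ has a formulation of size $O(Rm\log m)$.*

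*Proof.* By LP duality for the assignment problem,
$$F_{\rm list}(\boldsymbol s)=\min_{\boldsymbol u\in\mathbb R^m}\Big\{\sum_ku_k+\sum_e\phi_{y_e}(s_e)\Big\},\qquad\phi_y(\xi)=\max_k\{c_k\xi+\Delta(y,k)-u_k\}.\tag{7}$$
Put $d_k=c_k-c_{k+1}\ge0$. Fix a grade $y$ that occurs in the sample. Introduce variables $\boldsymbol\alpha\in\mathbb R^{m-1}$ and $\boldsymbol\gamma\in\mathbb R^m$ with
$$\alpha_1\ge\dots\ge\alpha_{m-1},\qquad\gamma_k=\gamma_{k+1}-d_k\alpha_k\ \ (k<m),\qquad\gamma_k\ge\Delta(y,k)-u_k\ \ (k\le m),\tag{8}$$
and consider the function
$$\chi(\xi)=\gamma_m+c_m\xi+\sum_{k=1}^{m-1}d_k(\xi-\alpha_k)_+ .$$
By the first two conditions in (8), $\chi(\xi)\ge c_k\xi+\gamma_k$ for all $\xi$. Equality holds for $\alpha_k\le\xi\le\alpha_{k-1}$, where $\alpha_0=\infty$ and $\alpha_m=-\infty$. Thus the third condition is equivalent to $\chi\ge\phi_y$.

The choice $\chi=\phi_y$ is possible. Indeed, $\phi_y$ is convex and piecewise linear, and its slopes belong to $\{c_1,\dots,c_m\}$ and run from $c_m$ to $c_1$. Where the slope jumps from $c_{k'}$ to $c_k$, place $\alpha_k,\dots,\alpha_{k'-1}$ at the breakpoint. Any $\alpha_k$ with $d_k=0$ can be chosen to preserve the order.

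Consequently, $\sum_{e:y_e=y}\phi_y(s_e)$ is the minimum, subject to (8), of
$$\sum_{e:y_e=y}(\gamma_m+c_ms_e)+\sum_{k=1}^{m-1}d_kt_k,\qquad\text{where}\quad t_k\ge\sum_{e:y_e=y}(s_e-\alpha_k)_+ .$$
The last constraints are those of Lemma 6. The numbers $-s_e$ play the positives, and the numbers $-\alpha_k$, in reverse order, play the sorted negatives. They have a formulation of size $O(m\log m)$. Doing this for each grade and substituting into (7) proves the theorem. □

## 7. Lower Bounds

First we show that the sizes in Theorem 7 and, for fixed $R$, in Theorem 10 cannot be improved. This holds even for a formulation designed for one criterion.

**Theorem 11.** *If $v_1>\dots>v_n>0$, then every formulation of $\sum_jv_jL_{[j]}$ has at least*
$$\log_2n!+(p-1)\log_2(n+1)$$
*inequalities, which is $\Omega(m\log n)$ for $n\ge2$. If $c_1>\dots>c_m$, then every formulation of $F_{\rm list}$ has at least $\log_2m!$ inequalities.*

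*Proof.* Linear pieces with distinct gradients give distinct facets of the epigraph. By Lemma 2, it suffices to count gradients.

Choose any strict order of the negatives and put $a_1$ below all of them. Place each other $a_i$ below exactly $r_i$ negatives, without ties, where $r_i\in[0,n]$ is arbitrary. The derivative in $a_i$ is $-(v_1+\dots+v_{r_i})$, which determines $r_i$. The derivative in the $j$-th highest negative is $v_j$ times the number of positives below it. These derivatives decrease strictly with $j$, so they determine the order. This gives $n!\,(n+1)^{p-1}$ gradients.

For $F_{\rm list}$, any permutation $\pi$ is the unique maximizer when the scores are ordered by $\pi$ and are far enough apart. The gradients $(c_{\pi(e)})_e$ are distinct. □

Next we show that symmetry cannot be dropped. Divide the negatives into $g$ groups $J_1,\dots,J_g$ of equal size $n/g\ge2$, and consider the loss of the worst group,
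$$F_{\rm worst}(\boldsymbol a,\boldsymbol b)=\max_{h\in[1,g]}\ \sum_{j\in J_h}L_j(\boldsymbol a,\boldsymbol b).$$

**Theorem 12.** *Every formulation of $F_{\rm worst}$ has at least $pg-1$ inequalities. The same holds for any function $\tilde F$ with $F_{\rm worst}\le\tilde F\le(1+m^{-7})F_{\rm worst}$.*

*Proof.* Choose distinct $j_h,j_h'\in J_h$ in each group. For $e=(h,k)\in[1,g]\times[1,p]$, define scores by
$$a_i=I(i\ge k),\qquad b_{j_h}=0,\qquad b_{j'_h}=1+\frac{k-1}p,$$
and $b_j=1$ for all other $j$. Every group then has total loss $(k-1)n/g$. Let $\boldsymbol z_e=(\boldsymbol a,\boldsymbol b,\tau)$ with $\tau=(1+m^{-7})(k-1)n/g$. This point is in the epigraph of $\tilde F$. By (1), the affine function
$$A_e=\tau-\sum_{i=1}^k(b_{j_h}-a_i)-\sum_{j\in J_h\setminus\{j_h\}}\ \sum_{i=1}^p(b_j-a_i)$$
is nonnegative on that epigraph. For $e'=(h',k')$, direct evaluation gives
$$A_e(\boldsymbol z_{e'})=\delta_{e'}+\begin{cases}(k-k'+1)_+&\text{if }h=h',\\(k'-k-1)_+&\text{if }h\ne h',\end{cases}$$
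where $0\le\delta_{e'}=m^{-7}(k'-1)n/g\le m^{-5}$.

So $A_e(\boldsymbol z_e)\ge1$. For $e\ne e'$, one of $A_e(\boldsymbol z_{e'})$ and $A_{e'}(\boldsymbol z_e)$ is at most $m^{-5}$, and the other is at most $m$. Suppose that a formulation has $f$ inequalities with $f+1<pg$. Then two indices receive the same color in Lemma 2, and (2) gives $m^{-4}\ge(pg)^{-2}$. This is impossible, since $pg<m^2$. □

Applying Theorem 7 to each group gives size $O((pg+n)\log n)$. So the cost grows linearly with the number of groups that the criterion distinguishes, and it reaches $\Omega(pn)$ for groups of size two. The Appendix proves a quadratic bound even for a linear criterion.

## 8. Conclusion and Future Work

We have shown that the hinge losses of all negative instances, listed by rank, can be represented exactly by a linear system of size $O(m\log n)$, and that this size is optimal. This removes the quadratic blowup from every symmetric criterion. The underlying construction also removes it from the structural SVMs for partial AUC and NDCG. In particular, both top-heavy criteria proposed for study in [18] have exact near-linear reformulations.

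Our results concern the size of the programs, and we have not measured solver times. Reducing the constants in Theorem 3 would be useful in practice. Another open case is the structural SVM for average precision [21], whose loss is not additive over grades and positions.

## Appendix: Weights Attached to Instances

By Theorem 7, the function $\sum_jv_jL_{[j]}$ has a formulation of size $O(m\log n)$ for all weights $v_1\ge\dots\ge v_n\ge0$. Attaching the same weights to instances instead of ranks can force quadratic size.

**Theorem 13.** *Let $v_j=C^{3^{n-j}}$ with $C=4p^4n^2$. Every formulation of $F=\sum_jv_jL_j$ has at least $pn/4-1$ inequalities.*

*Proof.* Let the formulation have $f$ inequalities. We may assume that $f+1\le pn$. Consider the $pn2^{n-1}$ triples $e=(S,j,k)$ with $j\in S\subseteq[1,n]$ and $k\in[0,p-1]$.

Let $\boldsymbol z_e$ be the point with $a_i=I(i>k)$, $b_h=I(h\notin S)$ and $\tau=F(\boldsymbol a,\boldsymbol b)$. Put
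$$A_e=\tau-\sum_{h=1}^nv_h\sum_{i=1}^{\ell_h}(b_h-a_i),$$
where $\ell_j=k+1$, $\ell_h=0$ for $h\in S\setminus\{j\}$, and $\ell_h=p$ for $h\notin S$. By (1), $A_e$ is nonnegative on the epigraph.

Let $e'=(S',j',k')$. The index $h$ contributes $v_h(\ell_h-k')_+$ to $A_e(\boldsymbol z_{e'})$ if $h\in S'$, and $v_h(k'-\ell_h)_+$ otherwise. This contribution is at most $pv_h$. It vanishes in each of the following cases:

- $h\ne j$, and $h$ belongs to both or neither of $S$ and $S'$;
- $h=j\in S'$ and $k'>k$;
- $h=j\notin S'$ and $k'\le k$.

Also, $A_e(\boldsymbol z_e)=v_j$.

Fix one color in Lemma 2. If two of its triples had the same $S$ and $k<k'$, then $A_e(\boldsymbol z_{e'})=0$, contradicting (2). So $S$ determines $k$ within this color. Call a triple *leading* if its index $j$ is the smallest among the triples of this color with the same $S$. There are at most $2^n$ leading triples. We claim that a non-leading triple is determined by $S\setminus\{j\}$.

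Suppose not. Then there are non-leading triples $(S_1,j_1,k_1)$ and $(S_2,j_2,k_2)$ with $j_1<j_2$ and $S_1\setminus\{j_1\}=S_2\setminus\{j_2\}$. Let $h_1<j_1$ and $h_2<j_2$ be the corresponding leading indices. Both belong to $S_1\cap S_2$.

If $k_2\le k_1$, apply (2) to $(S_1,j_1,k_1)$ and $(S_2,h_2,k_2)$. This gives
$$pv_{j_2}\cdot3p\max(v_{j_1},v_{h_2})\ \ge\ \frac{v_{j_1}v_{h_2}}{(pn)^2},$$
which contradicts $\min(v_{j_1},v_{h_2})\ge Cv_{j_2}$.

If $k_2>k_1$, apply (2) to $(S_1,h_1,k_1)$ and $(S_2,j_2,k_2)$. This gives
$$2pv_{j_1}\cdot pv_{j_1}\ \ge\ \frac{v_{h_1}v_{j_2}}{(pn)^2},$$
which contradicts $v_{h_1}v_{j_2}\ge v_{j_1}^3\ge Cv_{j_1}^2$.

The claim follows, so each color contains at most $2^{n+1}$ triples. Therefore $f+1\ge pn2^{n-1}/2^{n+1}=pn/4$. □
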